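# ON A FINITE-SAMPLE FORM OF THE ASYMPTOTICALLY OPTIMAL REJECTION CURVE

Claude

*Autonomous unpublished manuscript*

Tests based on the asymptotically optimal rejection curve (AORC) of Finner, Dickhaus and Roters control the false discovery rate (FDR), exhaust its level and are optimal in the limit of infinitely many hypotheses. We prove finite-sample versions of these three statements. For every number $n$ of hypotheses and every order $k$ we construct a step-up-down test with fixed critical values that controls the FDR at level $\alpha$, provided the null $p$-values are valid and independent of each other and of the remaining $p$-values. Under a Dirac-uniform configuration with $n_1$ false hypotheses its FDR equals $\alpha\{1-(n_1/n)P(R=n)\}$, where $R$ is the number of rejections. For $k\le(1-\varepsilon)n$ the critical values converge to those of the AORC, and this FDR is exponentially close to $\alpha$ if the proportion of true hypotheses is at least $\alpha+\varepsilon$. For the same orders, no critical value of rank at most $(1-\varepsilon)n$ can be raised by more than an exponentially small amount unless another is lowered or FDR control is lost.

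**1. Introduction.** For independent $p$-values, uniform under the $n_0$ true null hypotheses, the linear step-up test of Benjamini and Hochberg [2] has false discovery rate (FDR) $n_0\alpha/n$. To use the rest of the level, Finner, Dickhaus and Roters [7] introduced the asymptotically optimal rejection curve (AORC)
$$f_\alpha(t)=\frac{t}{t(1-\alpha)+\alpha}.$$
Their main results, Corollary 5.1 and Theorem 5.5 in [7], concern step-up-down (SUD) tests and modified step-up (SU) tests based on $f_\alpha$. These tests control the FDR as $n\to\infty$, and they attain the level in the limit under a range of Dirac-uniform configurations. Moreover, the curve can be improved neither at a point of the step-up part nor along an initial stretch of the step-down part. For finite $n$ the tests can exceed the level, and the optimality theorem does not distinguish between critical values with a common limit.

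Several finite-sample corrections have been found. Gavrilov, Benjamini and Sarkar [9] proved FDR control for the step-down (SD) test with critical values $f_\alpha^{-1}(i/(n+1))$; see [1] for a martingale treatment. Blanchard and Roquain [6] gave an explicit SU test with a more conservative limit curve. Finner, Gontscharuk and Dickhaus [8] and Heesen and Janssen [11] studied adjustments whose constants are determined numerically. The latter paper also gives the limiting worst-case FDR for a large class of rejection curves.

A more ambitious approach prescribes the FDR under every Dirac-uniform configuration and solves for the critical values [8, 14]. It meets two obstacles. The equations are very sensitive, and their solution need not be an increasing sequence. In addition, Dirac-uniform configurations need not be least favorable for SUD tests [5]. Procedures that estimate $n_0$ [3, 16] and the recent uniform improvements in [10, 12] do not use fixed critical values and lie outside the class considered here.

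We show that both obstacles can be overcome. For all $n$, all $\alpha\in(0,1)$ and every order $k$, we construct an SUD test such that, under the independence and validity assumptions of Section 2,
$$\mathrm{FDR}\le\alpha\Big(1-\frac{n_1}{n}P(R=n)\Big),\tag{1.1}$$
with equality under every Dirac-uniform configuration. Here $n_1=n-n_0$ and $R$ is the number of rejections. If $k\le(1-\varepsilon)n$, the critical values tend to the AORC, and the Dirac-uniform FDR lies in $[\alpha-e^{-\delta n},\alpha]$ for $n_0\ge(\alpha+\varepsilon)n$ and large $n$. In the SD case every critical value is strictly larger than that of [9], whose test leaves at least $\alpha^2/(n+2)$ of the level unused under every configuration. Our main result, Theorem 5.3, is an optimality theorem of the type proved in [7], with precision $e^{-\delta n}$ in place of $o(1)$ and with arbitrary arrays of critical values as competitors.

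Section 2 fixes the model. Section 3 motivates and defines the critical values. Section 4 bounds the contributions of the two branches of an SUD test to the FDR. The bound for the step-down branch needs no condition on the shape of the critical values. Section 5 proves strict FDR control, exhaustion of the level and optimality, and Section 6 comments on the scope of the results.

**2. Notation and preliminaries.** Let $p_1,\dots,p_n$ be $p$-values with order statistics $p_{1:n}\le\dots\le p_{n:n}$, and put $p_{0:n}=0$ and $N(t)=|\{i:p_i\le t\}|$. Let $I_0$ be the index set of the $n_0$ true hypotheses. We assume throughout:

(I) The $p_i$, $i\in I_0$, are mutually independent and jointly independent of $(p_i:i\notin I_0)$.

(D) $F_i(t)=P(p_i\le t)\le t$ for $i\in I_0$ and $t\in[0,1]$.

This is weaker than assumptions (D3), (I1) and (I2) of [7], since the null $p$-values need not be uniform or identically distributed. The other $p$-values may have any joint law. In a *Dirac-uniform (DU) configuration* the null $p$-values are uniform and all others equal $0$.

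The SUD test of order $k\in\{1,\dots,n\}$ with critical values $0<d_1\le\dots\le d_n\le1$, introduced in [17], rejects the hypotheses with the $R$ smallest $p$-values, where
$$R=\max\{j:\ p_{i:n}\le d_i\text{ for all }i\text{ with }j\wedge k\le i\le j\},\qquad\max\varnothing=0.\tag{2.1}$$
The orders $1$ and $n$ give the SD and the SU test. If $R<n$, then $p_{R+1:n}>d_{R+1}$. Hence for $R\ge1$ exactly the hypotheses with $p_i\le d_R$ are rejected. Lowering a $p$-value cannot decrease $R$. We abbreviate $N=N(d_k)$ and call $\{N\ge k\}=\{R\ge k\}$ the *step-down branch* and its complement the *step-up branch*.

If $V$ true hypotheses are rejected, then $\mathrm{FDP}=V/(R\vee1)$ and $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$. Under a DU configuration we have $R\ge n_1$ and
$$\mathrm{FDP}=1-n_1/R\quad\text{if }R\ge1.\tag{2.2}$$
We write $\mathbb E[Y;A]=\mathbb E[Y\mathbf 1_A]$. The level $\alpha\in(0,1)$ is fixed, and
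$$\rho(x)=f_\alpha^{-1}(x)=\frac{\alpha x}{1-(1-\alpha)x},\qquad g_i=\rho\Big(\frac i{n+1}\Big).$$
The function $\rho$ is strictly convex, and $\rho(x)/(1-\rho(x))=\alpha x/(1-x)$. The $g_i$ are the critical values of [9].

We use two classical inequalities. The first is the FKG inequality; see [13]. If a Borel set $Q\subseteq[0,1]^m$ of positive volume is closed under coordinatewise maxima and minima, then bounded nondecreasing functions are nonnegatively correlated under the uniform law on $Q$. The second is the Dvoretzky–Kiefer–Wolfowitz inequality [15]. For the order statistics $U_{i:m}$ of $m$ independent uniform variables it gives
$$P\big(\max_i|U_{i:m}-i/m|>\eta\big)\le2e^{-2m\eta^2}.\tag{2.3}$$

**3. Derivation of the new critical values.** We start with a heuristic argument, on which no proof depends. By (2.2), a test exhausts the level under a DU configuration with $n_1\ge1$ if $1/((1-\alpha)R)$ is an unbiased estimator of $1/n_1$. Put
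$$w(u,t)=\frac{1-ut}{1-t},\qquad u\in[0,1],\ t\in(0,1).$$
For fixed $t$ we have $\mathbb E[u^{N(t)}w(u,t)^{n-N(t)}]=u^{n_1}$. Thus $\int_0^1u^{N(t)-1}w(u,t)^{n-N(t)}\,du$ is unbiased for $1/n_1$. An SD test that stops with $R=j$ has observed $N(d_{j+1})=j$. This suggests choosing $d_{j+1}$ so that the two estimators agree at that point.

The resulting equation has a simple form. For a binomial variable $X$ with parameters $n$ and $t\in(0,1)$, define the *local levels*
$$a_i(t)=P(X\ge i\mid X\ge i-1),\quad i=1,\dots,n,\qquad a_{n+1}\equiv0.$$
Dividing $P(X\ge j)=j\binom njt^j\int_0^1u^{j-1}(1-ut)^{n-j}du$ by $P(X=j)$ and by $P(X=j-1)$, we obtain for $1\le j\le n$
$$\frac1{1-a_{j+1}(t)}=j\int_0^1u^{j-1}w(u,t)^{n-j}\,du,\tag{3.1}$$
$$\frac{a_j(t)}{1-a_j(t)}=(n-j+1)\frac t{1-t}\int_0^1u^{j-1}w(u,t)^{n-j}\,du.\tag{3.2}$$
By (3.2), $a_j$ increases continuously and strictly from $0$ to $1$. We may therefore define $c_1,\dots,c_n\in(0,1)$ by
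$$a_i(c_i)=\alpha.\tag{3.3}$$
For instance, $c_1=1-(1-\alpha)^{1/n}$ and $c_n=n\alpha/(1+(n-1)\alpha)$.

LEMMA 3.1. *We have $c_1<\dots<c_n$. With $\gamma=\alpha/(1-\alpha)$,*
$$\rho\Big(\frac i{n+1}\Big)<c_i\le\rho\Big(\frac{i+\gamma}{n+1}\wedge1\Big),\qquad i=1,\dots,n.$$

PROOF. The ratios
$$\theta_i(t)=\frac{P(X=i)}{P(X=i-1)}=\frac{n-i+1}{i}\,\frac t{1-t}$$
decrease strictly in $i$, with $\theta_{n+1}=0$. Dividing $P(X\ge i)=P(X=i)+P(X\ge i+1)$ by $P(X\ge i-1)$ gives
$$a_i=(1-a_i)\theta_i+a_ia_{i+1}.\tag{3.4}$$
Backward induction yields $a_{i+1}<a_i<\theta_i$. Hence the $c_i$ increase strictly, and $\theta_i(c_i)>\alpha=\theta_i(g_i)$, which is the lower bound.

Now let $t=c_i$. Since $a_l(t)\le\alpha$ for $l\ge i$, summation of a geometric series gives $\mathbb E[X\mid X\ge l]\le l+\gamma$ for $l\in\{i-1,i\}$. Summing $rP(X=r)=\frac t{1-t}(n-r+1)P(X=r-1)$ over $r\ge i$, we get
$$\alpha(i+\gamma)\ge\alpha\,\mathbb E[X\mid X\ge i]=\frac t{1-t}\,\mathbb E[n-X\mid X\ge i-1]\ge\frac t{1-t}(n+1-i-\gamma).$$
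This is the upper bound. □

The step-up branch needs different values. Write
$$\Psi_m(t_1,\dots,t_r)=P(U_{1:m}>t_1,\dots,U_{r:m}>t_r),\qquad r\le m.$$
The event here says that, for each $l$, at most $l-1$ of the $m$ variables lie in $[0,t_l]$. Given $d_k$, define successively
$$d_j=\frac{j\alpha}{n-j+1}\cdot\frac{\Psi_{n-j+1}(d_{j+1},\dots,d_k)}{\Psi_{n-j}(d_{j+1},\dots,d_k)},\qquad j=k-1,\dots,1.\tag{3.5}$$
To interpret this recursion, put $\lambda=d_k$ and
$$Q_j=\{(x_j,\dots,x_n):\ x_j\le\dots\le x_n\le1,\ \ x_l>d_{l+1}\text{ for }j\le l<k\}.$$
Let $\mu_j$ be the expected number of coordinates above $\lambda$ under the uniform law on $Q_j$.

LEMMA 3.2. *Let $2\le k\le n$ and $d_k=\lambda\in[g_{k-1},1)$. Then (3.5) defines values $0<d_1\le\dots\le d_k$. For $j<k$ we have $d_j\le g_j$, and $q_j=d_j/j$ satisfies*
$$q_j=\frac{\alpha(1-\lambda)}{\mu_j},\qquad q_1\le\dots\le q_{k-1}=\frac{\alpha(1-\lambda)}{n-k+2}.\tag{3.6}$$

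PROOF. We use backward induction. Suppose that $0<d_{j+1}\le\dots\le d_k$, put $m=n-j+1$, and omit the arguments of $\Psi$. The uniform law on $Q_j$ is the law of the order statistics of $m$ uniform variables, conditioned on the event defining $\Psi_m$. A variable above $\lambda$ does not affect the counts in this event. Hence $\mu_j=m(1-\lambda)\Psi_{m-1}/\Psi_m$, which proves the first formula in (3.6).

For $j=k-1$ we have $\mu_j=n-k+2$, and $d_{k-1}\le\lambda$ is equivalent to $\lambda\ge g_{k-1}$. For $j<k-1$, the last $n-j$ coordinates of a uniform point of $Q_j$ have density proportional to $x_{j+1}-d_{j+1}$ on $Q_{j+1}$. This weight and the number of coordinates above $\lambda$ are nondecreasing functions, and $Q_{j+1}$ is closed under maxima and minima. The FKG inequality gives $\mu_j\ge\mu_{j+1}$. Thus $q_j\le q_{j+1}$ and $d_j\le d_{j+1}$, which completes the induction.

Finally, $\Psi_m\le(1-d_{j+1})\Psi_{m-1}\le(1-d_j)\Psi_{m-1}$. So $d_j/(1-d_j)\le j\alpha/(n-j+1)$, that is, $d_j\le g_j$. □

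By (3.6), $d_j$ has the form of the adaptive critical value of Storey, Taylor and Siegmund [16]. Their estimator of $n_0$ is replaced by the constant $\mu_j/(1-\lambda)$, which depends on the rank but not on the data.

EXAMPLE 3.1 (SUD tests). Let $\varphi_{n,k}$ be the SUD test of order $k$ with $d_i=c_i$ for $i\ge k$ and with $d_1,\dots,d_{k-1}$ given by (3.5). By Lemmas 3.1 and 3.2, these values are nondecreasing for every $n$, $k$ and $\alpha$. The SD test $\varphi_{n,1}$ uses (3.3) alone.

EXAMPLE 3.2 (Truncated SU tests). Let $\varphi^{\rm tr}_{n,k}$ use the same $d_1,\dots,d_k$, but $d_i=c_k$ for $i>k$. For these values the SUD test of order $k$ and the SU test coincide. This is the counterpart of Example 3.3 in [7].

**4. FDR bounds for the two branches.** We first treat the step-down branch for general critical values. The proof compares the test with the tests obtained after randomly deleting null $p$-values.

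THEOREM 4.1. *Every SUD test of order $k$ with $d_n<1$ satisfies*
$$\mathbb E\Big[\frac{1-\mathrm{FDP}}{1-a_{R+1}(d_{R+1})};\,N\ge k\Big]\ \ge\ P(N\ge k)-\frac{a_k(d_k)}{1-a_k(d_k)}\,P(N=k-1),\tag{4.1}$$
*where $d_{n+1}=d_n$. Equality holds under every DU configuration.*

PROOF. By (I) we may condition on the $p_i$, $i\notin I_0$, and treat them as constants. Assumption (D) gives, for $t<1$,
$$1-uF_i(t)\le w(u,t)(1-F_i(t)),\qquad F_i(t)\le\frac t{1-t}(1-F_i(t)),\tag{4.2}$$
with equality for uniform $p_i$. Let $W_i$, $i\in I_0$, be independent uniform variables, independent of the $p$-values. For $u\in[0,1]$, form the vector $p^u$ by replacing $p_i$ with $1$ whenever $i\in I_0$ and $W_i>u$. Let $N^u$ be the count $N$ computed from $p^u$, and let $S^u$ be the number of false hypotheses rejected on the basis of $p^u$. We bound
$$T=\mathbb E\int_0^1S^u\,u^{S^u-1}\,\mathbf 1_{\{N^u\ge k\}}\,du$$
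from above and from below.

For $j\ge k$ and $A\subseteq I_0$, let $E_{j,A}$ be the set of $p$-value vectors for which $R=j$ and the rejected true hypotheses are those in $A$. Now $R=j$ means that $N(d_l)\ge l$ for $k\le l\le j$ and, if $j<n$, that $N(d_{j+1})\le j$. So $E_{j,A}$ is described by two separate conditions: $(p_i)_{i\in A}$ belongs to a certain Borel subset of $[0,d_j]^A$, and $p_i>d_{j+1}$ for all $i\in I_0\setminus A$. If $E_{j,A}$ is nonempty, then $|I_0\setminus A|\le n-j$, with equality in the DU case. Therefore
$$\begin{aligned}P(p^u\in E_{j,A})&=u^{|A|}\prod_{i\in I_0\setminus A}\frac{1-uF_i(d_{j+1})}{1-F_i(d_{j+1})}\;P(p\in E_{j,A})\\&\le u^{|A|}\,w(u,d_{j+1})^{n-j}\,P(p\in E_{j,A}).\end{aligned}$$
On $E_{j,A}$ exactly $j-|A|$ false hypotheses are rejected. Multiply by $(j-|A|)u^{j-|A|-1}$, integrate over $u$, and sum over $j$ and $A$. By (3.1), $T$ is at most the left side of (4.1), with equality in the DU case.

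For the lower bound let $s=|\{i\notin I_0:p_i\le d_k\}|$. On $\{N\ge k\}$ put $u_0=\min\{u:N^u\ge k\}$. On $[u_0,1]$, $S^u$ is a nondecreasing step function of $u$ with $S^u\ge s$. Hence $u\mapsto u^{S^u}$ starts at or below $u_0^s$, ends at $1$, and jumps only downward. Between its jumps it has derivative $S^uu^{S^u-1}$. It follows that
$$T\ge P(N\ge k)-\mathbb E[u_0^s;N\ge k].\tag{4.3}$$
In the DU case $S^u\equiv s$, and equality holds.

If $s\ge k$, then $u_0=0$ and $P(N=k-1)=0$, so we are done. Otherwise $u_0$ is the $(k-s)$th smallest $W_i$ among the $i\in I_0$ with $p_i\le d_k$. Writing $F_i$ for $F_i(d_k)$, we obtain
$$\mathbb E[u_0^s;N\ge k]=\int_0^1u^s\sum_{\substack{A\subseteq I_0\\|A|=k-s-1}}\ \sum_{i\in I_0\setminus A}F_i\prod_{l\in A}uF_l\prod_{l\in I_0\setminus(A\cup\{i\})}(1-uF_l)\,du.$$
Here $|I_0\setminus A|=n_0+s-k+1\le n-k+1$. By (4.2), the last expression is at most
$$(n-k+1)\frac{d_k}{1-d_k}\int_0^1u^{k-1}w(u,d_k)^{n-k}\,du\;\cdot P(N=k-1),$$
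again with equality in the DU case. Now (3.2) and (4.3) give the assertion. □

COROLLARY 4.1. *If $d_i\le c_i$ for all $i\ge k$, then*
$$\mathbb E[\mathrm{FDP};N\ge k]\le\alpha P(N\ge k-1)-\alpha\frac{n_1}nP(R=n).\tag{4.4}$$
*Equality holds under DU configurations if $d_i=c_i$ for all $i\ge k$. Moreover, every SD test with $d_n<1$ satisfies $\mathrm{FDR}\le\max_ia_i(d_i)$.*

PROOF. If $k\le R<n$, then $a_{R+1}(d_{R+1})\le\alpha$. If $R=n$, then $a_{R+1}=0$ and $1-\mathrm{FDP}=n_1/n$. Thus on $\{N\ge k\}$,
$$(1-\alpha)\frac{1-\mathrm{FDP}}{1-a_{R+1}(d_{R+1})}\le1-\mathrm{FDP}-\alpha\frac{n_1}n\mathbf 1_{\{R=n\}}.$$
Multiplying (4.1) by $1-\alpha$ and using $a_k(d_k)\le\alpha$ gives (4.4) and its equality case. For the last claim, apply (4.4) with $k=1$ and with $\max_ia_i(d_i)$ in the role of $\alpha$. □

REMARK 4.1. At $t=g_i$ we have $\theta_i=\alpha$ and $a_{i+1}\le\theta_{i+1}\le\alpha n/(n+1)$. So (3.4) gives $a_i(g_i)\le\alpha(n+1)/(n+1+\alpha)$. By Corollary 4.1, the SD test of [9] has FDR at most $\alpha-\alpha^2/(n+1+\alpha)$ under every configuration satisfying (I) and (D).

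Inequality (4.4) leaves the amount $\alpha P(N\le k-2)$ for the step-up branch. The recursion (3.5) spends exactly this amount under DU configurations. The proof starts from the usual leave-one-out formula (cf. [4, 7]) and uses the weighting by $\mathbf 1_{\{p_i>\lambda\}}/(1-\lambda)$ that underlies the estimator in [16].

THEOREM 4.2. *Consider an SUD test of order $k\ge2$ with $d_k=\lambda\in[g_{k-1},1)$ and with $d_1,\dots,d_{k-1}$ given by (3.5). Then*
$$\mathbb E[\mathrm{FDP};N\le k-1]\le\alpha P(N\le k-2),\tag{4.5}$$
*with equality under every DU configuration.*

For $k=1$ both sides of (4.5) vanish.

PROOF. Again treat the $p_i$, $i\notin I_0$, as constants. For a vector $x$ of any length put
$$J(x)=\max\{j\in\{1,\dots,k-1\}:\ |\{l:x_l\le d_j\}|\ge j-1\}.$$
Coordinates above $\lambda$ do not affect $J$. A subscript $-i$ means that $p_i$ is left out.

Suppose that $N\le k-1$ and that hypothesis $i$ is rejected. Then $N_{-i}\le k-2$ and $R\le J(p_{-i})$, so $p_i\le d_{J(p_{-i})}$. Conversely, $N_{-i}\le k-2$ and $p_i\le d_{J(p_{-i})}$ imply that $N\le k-1$, that $R\ge J(p_{-i})$, and that hypothesis $i$ is rejected. So the two events coincide, and $R=J(p_{-i})$ on them. By (I) and (D),
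$$\mathbb E[\mathrm{FDP};N\le k-1]\le\sum_{i\in I_0}\mathbb E[q_{J(p_{-i})};N_{-i}\le k-2],\tag{4.6}$$
with equality for uniform null $p$-values. Let $D$ be $\alpha P(N\le k-2)$ minus the right side of (4.6). We show that $D=0$ in the DU case and that $D\ge0$ in general.

In the DU case, insert the factor $\mathbf 1_{\{p_i>\lambda\}}/(1-\lambda)$ into the $i$th expectation. It has mean one and is independent of $p_{-i}$. The right side of (4.6) becomes
$$\frac1{1-\lambda}\,\mathbb E[q_{J(p)}(n-N);N\le k-2].$$
Furthermore,
$$\{J(p)=j,\ N\le k-2\}=\{p_{j-1:n}\le d_j,\ (p_{j:n},\dots,p_{n:n})\in Q_j\}.$$
All coordinates of a point of $Q_j$ exceed $d_j$. Hence, if this event has positive probability, the conditional law of $(p_{j:n},\dots,p_{n:n})$ given it is uniform on $Q_j$. The conditional mean of $n-N$ is then $\mu_j$, and (3.6) gives $D=0$.

In the general case fix any index $l$, and let $D(y)$ be the value of $D$ when all expectations are computed with $p_l=y$. We claim that $D(y)$ is nondecreasing. A term with $i=l$ in (4.6) does not depend on $y$. On $[0,\lambda]$ the claim follows from the monotonicity of the $q_j$, and on $(\lambda,1]$ the function is constant. For $y\le\lambda<y'$, the same monotonicity and $P(p_i>\lambda)\ge1-\lambda$ give
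$$\begin{aligned}D(y')-D(y)&\ge\alpha P(N_{-l}=k-2)-q_{k-1}\sum_{i\in I_0\setminus\{l\}}P(N_{-i,-l}=k-2)\\&\ge\alpha P(N_{-l}=k-2)-\frac{q_{k-1}}{1-\lambda}\sum_{i\in I_0\setminus\{l\}}P(p_i>\lambda,\ N_{-l}=k-2)\\&\ge\alpha\Big(1-\frac{n-k+1}{n-k+2}\Big)P(N_{-l}=k-2)\ \ge\ 0.\end{aligned}$$
This proves the claim. Now replace, one at a time, each $p_l$ with $l\notin I_0$ by $0$ and each null $p$-value by an independent uniform variable. Each replacement preserves (I) and (D) and makes one independent coordinate stochastically smaller, so it cannot increase $D$. At the end we have a DU configuration and $D=0$. Hence $D\ge0$ at the start. □

**5. Strict FDR control, exhaustion of the level and optimality.** The two bounds fit together without loss.

THEOREM 5.1. *Let $1\le k\le n$. Under (I) and (D), both $\varphi_{n,k}$ and $\varphi_{n,k}^{\rm tr}$ satisfy (1.1), and so control the FDR at level $\alpha$. Under every DU configuration,*
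$$\mathrm{FDR}(\varphi_{n,k})=\alpha\Big(1-\frac{n_1}nP(R=n)\Big),\tag{5.1}$$
$$\mathrm{FDR}(\varphi^{\rm tr}_{n,k})\ge\alpha P(N(c_k)\le k-2).\tag{5.2}$$

PROOF. Adding (4.4) and (4.5) gives (1.1) and (5.1). The equality case of (4.5) gives (5.2). □

To evaluate these expressions for large $n$, define for $\zeta\in(\alpha,1]$
$$L_\zeta(y)=\Big(1-\frac{1-y}\zeta\Big)_+,\qquad x_\zeta=\frac{1-\zeta}{1-\alpha}.$$
The affine function inside the bracket meets $\rho$ at $x_\zeta$ and at $1$. By strict convexity,
$$L_\zeta<\rho\ \text{ on }(0,x_\zeta),\qquad L_\zeta>\rho\ \text{ on }(x_\zeta,1).\tag{5.3}$$
Call a sequence of events *exponentially unlikely* if their probabilities $\pi_n$ satisfy $\limsup n^{-1}\log\pi_n<0$. All limits below may be taken along subsequences. Under DU configurations with $n_0/n\to\zeta$, inequality (2.3) shows that, for each $\eta>0$,
$$\{\max_i|p_{i:n}-L_\zeta(i/n)|>\eta\}\ \text{ is exponentially unlikely.}\tag{5.4}$$

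LEMMA 5.1. *Consider SUD tests with $\limsup k/n<1$ under DU configurations with $n_0/n\to\zeta\in(\alpha,1]$, and let $\eta>0$.*

(i) *If $d_i\le\rho(i/n)+o(1)$ uniformly in $i$, then $\{R/n>x_\zeta+\eta\}$ is exponentially unlikely.*

(ii) *If $d_i\ge\rho(i/n)-o(1)$ uniformly in $i$, then $\{R/n<x_\zeta-\eta\}$ is exponentially unlikely.*

PROOF. For (i), we may take $\eta$ so small that $x_\zeta+\eta$ and $\limsup k/n$ are less than $1-\eta$. By (5.3) and (5.4), outside an exponentially unlikely event we have $p_{i:n}>d_i$ whenever $i/n\in[x_\zeta+\eta,1-\eta]$. If $R/n>x_\zeta+\eta$, the index $i=R\wedge\lfloor(1-\eta)n\rfloor$ then contradicts (2.1).

For (ii), we may assume $x_\zeta>\eta$, so that $n_1/n$ has a positive limit. We have $p_{i:n}=0$ for $i\le n_1$. Together with (5.3) and (5.4), this gives $p_{i:n}\le d_i$ for all $i\le(x_\zeta-\eta/2)n$ outside an exponentially unlikely event. Now apply (2.1). □

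From now on, $d_1,\dots,d_n$ and $R$ refer to $\varphi_{n,k}$, and a tilde marks the quantities of another test.

THEOREM 5.2. *Fix $\varepsilon\in(0,1)$ and consider orders $k\le(1-\varepsilon)n$.*

(i) *Uniformly in $k$ and $i$, as $n\to\infty$,*
$$d_i=\rho(i/n)+o(1)\qquad\text{and}\qquad d_i\ge(1-o(1))\,\rho(i/n).$$

(ii) *There are $\delta>0$ and $n_*$, depending only on $\alpha$ and $\varepsilon$, such that for $n\ge n_*$ the bounds*
$$\alpha-e^{-\delta n}\le\mathrm{FDR}\le\alpha$$
*hold for $\varphi_{n,k}$ under all DU configurations with $n_0\ge(\alpha+\varepsilon)n$, and for $\varphi^{\rm tr}_{n,k}$ under all DU configurations with $n_1\le(1-\alpha)k-\varepsilon n$.*

PROOF. It suffices to consider sequences along which $k/n\to\ell\le1-\varepsilon$ and, in (ii), $n_0/n\to\zeta$. Lemmas 3.1 and 3.2 give $d_i\le\rho(i/n)+O(1/n)$, so Lemma 5.1(i) applies. Hence $\{R=n\}$ is exponentially unlikely for $\zeta>\alpha$, and (5.1) proves (ii) for $\varphi_{n,k}$. In the truncated case we have $x_\zeta<\ell<1$, so $L_\zeta(\ell)>\rho(\ell)$. By (5.4), the event $\{p_{k-1:n}\le c_k\}$ is exponentially unlikely, and (5.2) completes (ii).

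For the lower bound in the first part of (i), take DU configurations with $n_0/n\to\zeta\in(\alpha,1)$. By (2.2) and (5.1), $\mathbb E[n_1/R]\to1-\alpha$. By Lemma 5.1(i), the negative part of $n_1/R-(1-\alpha)$ tends to zero in mean. The positive part must then do so too, and $R/n\to x_\zeta$ in probability. Consequently,
$$d_R\ge p_{R:n}=\rho(x_\zeta)+o_P(1),$$
and $\liminf d_{\lfloor yn\rfloor}\ge\rho(x_\zeta)$ for every $y\in(x_\zeta,1]$. Since $x_\zeta$ ranges over $(0,1)$, monotonicity of the $d_i$ and continuity of $\rho$ give uniform convergence.

For the second part of (i), it now suffices to show that $d_i\ge(1-o(1))\alpha i/n$ uniformly in $i$, because $\rho(x)\sim\alpha x$ as $x\to0$. For $i\ge k$ this follows from Lemma 3.1. For $i<k$ we have $d_i\ge id_1$, and
$$nd_1/\alpha=P(C_n\mid C_{n-1}).$$
Here $C_m$ is the event that, for $l=2,\dots,k$, at most $l-2$ of the uniform variables $U_1,\dots,U_m$ lie in $[0,d_l]$. Let $B$ be the event that, for some $l\le k$ with $d_l>\eta$, at least $l-2$ of $U_1,\dots,U_{n-1}$ lie in $[0,d_l]$. Then $C_{n-1}\setminus C_n\subseteq\{U_n\le\eta\}\cup B$. Since $B$ is decreasing and $C_{n-1}$ is increasing, the FKG inequality gives
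$$1-nd_1/\alpha\le\eta+P(B).$$
The ratios $l/n$ occurring in $B$ stay in a compact subset of $(0,1)$, where $\rho(y)<y$. So $P(B)\to0$ by the Glivenko–Cantelli theorem. As $\eta>0$ is arbitrary, the proof is complete. □

REMARK 5.1. Some deficit relative to the ideal value $\min\{\alpha,n_0/n\}$ is unavoidable: for large $n$, no SUD test attains this value under all DU configurations.

Suppose that such tests exist for infinitely many $n$, and put $m=n-\lfloor\alpha n\rfloor$. The configuration $n_1=m$ forces $\tilde R=n$ almost surely, so $\tilde d_i=1$ for $i\ge\tilde k\vee(m+1)$. We must have $\tilde k\le m$, since otherwise the test always rejects everything. Hence $\tilde R<m$ or $\tilde R=n$. Choose $\alpha<\zeta'<\zeta<1-(1-\alpha)^2$. For $n_0/n\to\zeta$, the FDP on $\{\tilde R<m\}$ is eventually below a constant smaller than $\alpha$. So $P(\tilde R=n)$ stays away from zero, and (5.4) gives $\tilde d_i\ge L_\zeta(i/n)-o(1)$ for $i\ge\tilde k$. But $L_{\zeta'}<L_\zeta$ on $[1-\zeta',1-\alpha]$. For $n_0/n\to\zeta'$ we therefore get $P(\tilde R=n)\to1$, and the FDR tends to $\zeta'>\alpha$, a contradiction.

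We come to the main result. Competing tests are required to control the FDR only under DU configurations, and their critical values may depend on $n$ in any way.

THEOREM 5.3 (Optimality up to exponentially small terms).

(i) *Let a multiple test of any kind reject all hypotheses rejected by $\varphi_{n,k}$. Under every DU configuration with $n_1\ge1$ at which its FDR is at most $\alpha$,*
$$\mathbb E[\tilde R-R]\le\alpha n\,P(R=n).$$

*In (ii) and (iii), let $\tilde d_1\le\dots\le\tilde d_n$ be the critical values of an SUD test of order $\tilde k\ge k$ whose FDR is at most $\alpha$ under all DU configurations.*

(ii) *If $\tilde d_i\ge d_i$ for all $i\le k$, then $\tilde d_i=d_i$ for all $i\le k$.*

(iii) *For every $\varepsilon\in(0,1)$ there are $\delta>0$ and $n_*$, depending only on $\alpha$ and $\varepsilon$, with the following property. Let $n\ge n_*$, $1\le m_1\le k\le(1-\varepsilon)n$ and $m_1\le m_2\le n$. If $\tilde d_i\ge d_i$ for $m_1\le i\le m_2$, then*
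$$\tilde d_j\le d_j+e^{-\delta n}\qquad\text{for }m_1+\varepsilon n\le j\le m_2-\varepsilon n.\tag{5.5}$$
*If $m_1=1$, this bound holds for all $1\le j\le m_2-\varepsilon n$.*

PROOF. In (i), both tests reject all false hypotheses. So (2.2) and (5.1) give
$$\frac{n_1}{n^2}\,\mathbb E[\tilde R-R]\le\mathbb E\Big[\frac{n_1}R-\frac{n_1}{\tilde R}\Big]\le\alpha\frac{n_1}nP(R=n).$$

For (ii), take $n_1=0$. By (5.1), the event that $p_{i:n}\le d_i$ for some $i\le k$ has probability $\alpha$, and the competitor makes a rejection on it. Suppose that $\tilde d_j>d_j$ for some $j\le k$. Then the competitor also makes a rejection when $p_1,\dots,p_j\in(d_j,\tilde d_j]$ and all other $p$-values exceed $d_k$. This event has positive probability and is disjoint from the first, so the level is exceeded.

Suppose that (iii) fails. Then there is a sequence of counterexamples with $n\to\infty$ and $\tilde d_j-d_j\ge\Delta_n>0$, where $n^{-1}\log\Delta_n\to0$. We may assume that $\Delta_n\le1/n$ and $j/n\to x\in[0,1-\varepsilon]$. Consider the DU configurations with
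$$n_1=j-1\ \text{ if }x=0,\qquad n_1=\lfloor(1-\alpha)j\rfloor\ \text{ if }x>0.$$
Then $n_0/n\to\zeta>\alpha$ with $x_\zeta=x$. Put $G=\{|R-j|\le\varepsilon n\}$. By Lemma 5.1 and Theorem 5.2(i), both $G^c$ and $\{R=n\}$ are exponentially unlikely. On $G$, either $R=0$ or all indices between $R\wedge k$ and $R$ lie in $[m_1,m_2]$. Since $\tilde k\ge k$, (2.1) shows that $\tilde R\ge R$ on $G$.

Next consider the event
$$A=\{p_{i:n}\le d_i\text{ for }i<j\}\cap\{d_j<p_{j:n}\le d_j+\Delta_n\}\cap\{p_{i:n}>d_i\text{ for }j<i\le k\}.$$
On $A$ we have $R=j-1$ and $\tilde R\ge j$. For large $n$, either $n_1\ge1$ or $j=1$. In both cases the FDP of the competitor exceeds that of $\varphi_{n,k}$ on $A$ by at least $n^{-2}$. By (5.1), the FDR of the competitor is thus at least
$$\alpha-P(R=n)-P(G^c)+n^{-2}P(A).\tag{5.6}$$
It remains to show that $n^{-1}\log P(A)\to0$, for then (5.6) eventually exceeds $\alpha$.

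Put $t=\rho(x)$ and $v=j-1-n_1$, so that $d_j\to t$ and $v/n_0\to t$. Fix $\eta\in(0,1)$. Let $A_\eta$ be the event that the intervals
$$[0,(1-\eta)t],\qquad(d_j,d_j+\Delta_n],\qquad(t+\eta(1-t),1],$$
which are disjoint for large $n$, contain $v$, $1$ and $n-j$ null $p$-values, respectively. Then
$$P(A_\eta)=n_0\Delta_n(1-\eta)^{n_0-1}\binom{n_0-1}vt^v(1-t)^{n_0-1-v}\ge(1-\eta)^ne^{-o(n)}.$$
For $x>0$ the inequality follows from Stirling's formula. For $x=0$ we have $v=t=0$, and the binomial probability equals one.

Given $A_\eta$, the points in each outer interval form a uniform sample. By (2.3), uniformly in $i$,
$$\begin{aligned}p_{i:n}&=(1-\eta)L_\zeta(i/n)+o_P(1)&&\text{for }n_1<i<j,\\1-p_{i:n}&=(1-\eta)(1-L_\zeta(i/n))+o_P(1)&&\text{for }i>j.\end{aligned}$$
The first range is empty if $x=0$. Otherwise $\rho(i/n)$ stays away from $0$ on it. Likewise, $\rho(i/n)$ stays away from $1$ for $i\le k$. Hence (5.3) and Theorem 5.2(i) give $P(A\mid A_\eta)\to1$. Therefore $\liminf n^{-1}\log P(A)\ge\log(1-\eta)$, and letting $\eta\downarrow0$ finishes the proof. □

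With $m_1=1$ and $m_2=n$, part (iii) says that a valid enlargement of the critical values is exponentially small at all ranks up to $(1-\varepsilon)n$. With $m_1=k$, it is the counterpart of assertion (5.12) in [7] on the step-down part. With $m_2\le k$ and $\tilde k=n$, it compares $\varphi_{n,k}^{\rm tr}$ with arbitrary SU tests.

It also gives the pointwise bound (5.11) of [7] for arbitrary arrays: every sequence of valid SUD tests has $\tilde d_i\le\rho(i/n)+o(1)$ uniformly in $i\le\tilde k$. Indeed, suppose that $\tilde d_m\ge\rho(m/n)+c$ with $m\le\tilde k$ and a fixed $c>0$ for infinitely many $n$. Take $k=m_1=m$ and $m_2=m+\lceil3\varepsilon n\rceil$ with $\varepsilon$ small. By Theorem 5.2(i), eventually $\tilde d_i\ge d_i+c/2$ on this block, contrary to (5.5).

The discussion after Theorem 5.5 in [7] raises the possibility of a curve that gives up rejections early in the step-down part and gains later. For arrays of critical values this does occur, even under strict FDR control. In particular, the condition $m_1\le k$ cannot be dropped.

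EXAMPLE 5.1 (A gain late in the step-down part). Let $\lambda=g_k$, and let $k\le m<n$ satisfy
$$n-m+\lambda\le(1-\lambda)\alpha n.\tag{5.7}$$
Consider the SUD test of order $k$ with $\tilde d_i=\lambda$ for $k\le i\le m$, with $\tilde d_i=1$ for $i>m$, and with the lower values given by (3.5). We show that it controls the FDR under (I) and (D).

Let $N=N(\lambda)$, and let $Y$ count the null $p$-values in $[0,\lambda]$. By (I) and (4.2),
$$\mathbb E[Y;N=r]\le\frac\lambda{1-\lambda}(n-r+1)\,P(N=r-1).\tag{5.8}$$
If $N=r$ with $k\le r<m$, the FDP is $Y/r$. By (5.8), this event contributes at most $\alpha P(N=r-1)$ to the FDR. If $N\ge m$, the FDP is $n_0/n$. For $n_0\le\alpha n$ this contributes at most $\alpha P(N\ge m)$. For $n_0>\alpha n$, the bound $Y\ge n_0-(n-m)$ gives
$$\frac{n_0}n\le\frac{\alpha Y}{\alpha n-(n-m)},$$
so by (5.7) and (5.8) each $r\ge m$ again contributes at most $\alpha P(N=r-1)$. In all cases the step-down branch contributes at most $\alpha P(N\ge k-1)$, and Theorem 4.2 gives $\mathrm{FDR}\le\alpha$.

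If $k/n\to\ell<1$, we may take $m/n\to1-\alpha(1-\rho(\ell))\in(\ell,1)$. A positive fraction of the critical values then equals $1$, so (5.5) fails for $m_1=m+1$, $m_2=n$ and small $\varepsilon$.

**6. Concluding remarks.** The new critical values require no search for an adjustment constant and no numerical check of the level. Each $c_i$ solves one monotone equation involving binomial tails, and (3.5) involves only joint probabilities of uniform order statistics. Theorem 5.1 also covers the untruncated SU test $\varphi_{n,n}$, whose DU false discovery rate is
$$\alpha\Big\{1-\frac{n_1}n\Big(\frac{n\alpha}{1+(n-1)\alpha}\Big)^{n_0}\Big\}.$$
This deficit does not vanish when $n_0/n\to\zeta\in(\alpha,1)$. Some restriction on the order in Theorem 5.2 is therefore necessary.

The numerical gain of $\varphi_{n,1}$ over the SD test of [9] is small at the usual levels. By Lemma 3.1 it amounts to a shift of at most $\alpha/(1-\alpha)$ ranks. Theorem 5.3 shows that, away from the largest ranks, any further uniform gain within the class of SD tests is exponentially small.

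As in [7], optimality means that the critical values cannot be improved in the stated way. It does not mean that the test is most powerful under every alternative, or that it outperforms procedures with data-dependent critical values. We do not claim exact admissibility on the step-down part, nor a rate for the convergence of the values (3.5) to the AORC. All control statements use the independence assumption (I).
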